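# Worst-case limits for signature kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression with the signature kernel is a common way to learn a function of a path. For targets in the reproducing kernel Hilbert space, Bayer and Kellermann bound its excess risk by order $N^{-1/2}$ under moment assumptions on the kernel and the noise. Since signatures decay factorially, one may hope for a much faster rate. We show that no faster rate holds uniformly under such assumptions.

Consider time augmented paths on $[0,T]$, targets of norm at most $R$, and noise variance at most $\sigma^2$. Let the kernel diagonal have mean at most $\kappa>I_0(2T)$ and a suitably bounded moment of order above two. The minimax risk is then asymptotic to $\frac12\sigma R\sqrt{(\kappa-I_0(2T))/N}$, and ridge regression attains it.

We then restrict the inputs to time series with $n$ equally spaced observations in the unit ball of $\mathbb R^d$. For $d=1$ the minimax rate is $N^{-1+o(1)}$, whatever $n$ is. For $d\ge2$ it is $N^{-1+o(1)}$ if $n\ll\log N$ and $N^{-1/2+o(1)}$ if $n\gg\log N$, and polylogarithmic $n$ suffices for the exact constant. Analogous results hold for bounded kernel diagonals and for the robust signature, with the transition located up to a factor $\log\log N$.

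## 1 Introduction

The signature $\mathrm{Sig}(x)$ of a path $x$ is the sequence of its iterated integrals
$$\mathrm{Sig}(x)^{(j)}=\int_{0<t_1<\dots<t_j<T}\mathrm dx_{t_1}\otimes\dots\otimes \mathrm dx_{t_j},\qquad j\ge0 .$$
Its coordinates serve as monomials on path space. The inner product $k(x,x')=\langle\mathrm{Sig}(x),\mathrm{Sig}(x')\rangle$ is the *signature kernel* of [KO19]. We write $\mathcal H$ for its reproducing kernel Hilbert space (RKHS). Input paths are always augmented by a time coordinate.

We study the *regression problem* of estimating $f^\ast(x)=\mathbb E[Y\mid X=x]$ from $N$ independent copies of a random path $X$ and a real response $Y$. Kernel ridge regression returns
$$f_N^\lambda=\operatorname*{arg\,min}_{f\in\mathcal H}\ \frac1N\sum_{i\le N}(Y_i-f(X_i))^2+\lambda\|f\|_{\mathcal H}^2 .$$
Errors are measured by the *excess risk* $\mathcal E_{\rm rel}[f]=\|f-f^\ast\|_{L^2(\nu_{\mathcal X})}^2$, where $\nu_{\mathcal X}$ is the law of $X$.

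Fermanian [Fer22] obtains a prediction error of order $N^{-1/2}$ when the paths have bounded length and $f^\ast$ involves finitely many signature levels. Horvath et al. [HSS+26] analyze several estimators based on truncated signatures. Their minimax lower bound concerns the approximation error as a function of the truncation level. Local regression in signature metrics is treated in [BGP25].

The work closest to ours is that of Bayer and Kellermann [BK26]. For $f^\ast\in\mathcal H$, they prove that $\mathcal E_{\rm rel}[f^{\lambda_N}_N]=O(N^{-1/2})$ with high probability in three settings: when $k(X,X)$ satisfies a Bernstein condition, when it has at least three moments, and when $k$ is replaced by the robust kernel of [CO22]. They give no lower bound.

For linear regression on the unit ball of a Hilbert space, the order $N^{-1/2}$ is known to be optimal [Sha15]. The hard designs are spread over about $\sqrt N$ orthogonal vectors. For general kernels, lower bounds are available once the decay of the eigenvalues is prescribed [CDV07]. Neither result settles the question for signatures. The coordinates of a signature are tied together by the shuffle identities, its levels decay factorially, and the norm constraint excludes the obvious long paths. The issue is whether enough almost orthogonal directions remain, and how complicated the paths that produce them must be.

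In this work, we answer both questions for targets in a ball of the RKHS and noise of bounded conditional variance.

**Light and heavy tailed cases.** Suppose that $\|f^\ast\|_{\mathcal H}\le R$ and $\mathrm{Var}(Y\mid X)\le\sigma^2$. Let $\kappa>I_0(2T)$, where $I_0$ is the modified Bessel function. Over all input laws with $k(X,X)\le\kappa$, the minimax risk is
$$(1+o(1))\,\frac{\sigma R}{2}\sqrt{\frac{\kappa-I_0(2T)}{N}} .$$
The same formula holds if we only require $\mathbb E\,k(X,X)\le\kappa$ and $\mathbb E\,k(X,X)^m\le C_m$, for fixed $m>2$ and $C_m\ge\kappa^m$. Ridge regression attains the constant, see Theorem 3.

**Time series.** In the real-data experiments of [BK26], time series are started at zero, interpolated linearly and rescaled to have maximum one. Theorem 7 treats bounded inputs of this kind with $n$ equally spaced observations.

With one channel, the minimax rate is always $N^{-1+o(1)}$. With two or more channels, the exponent in the heavy tailed class changes from $1$ for $n\ll\log N$ to $1/2$ for $n\gg\log N$. For the bounded class we need $n\gg\log N\log\log N$ in the second statement. For $n\ge(\log N)^A$, with a universal constant $A$, such time series are asymptotically as hard as arbitrary rough paths, including the constant. For $d\ge2$ we also construct a single input law, with bounded kernel and sub-Gaussian $\alpha$-Hölder norms for $\alpha<1/2$, whose minimax rate is $N^{-1/2+o(1)}$, see Theorem 8.

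**Robust signature.** For the usual normalizations, the conclusions of Theorems 3 and 7 for the bounded class carry over to the robust kernel, with $I_0(2T)$ replaced by $1$. See Theorem 11.

The statistical arguments follow classical lines. The upper bounds use the operator approach of [CDV07], and the lower bounds use a Gaussian prior as in [Pin80]. The new part is geometric. Theorem 6 provides $D$ bounded planar time series, of length polylogarithmic in $D$, whose signatures have bounded norm and are almost orthogonal after centering.

The construction borrows two known ideas. One is the use of nested commutators to build Brunnian words, which become trivial when any generator is deleted [GG07, DDM+14]. The other is the simulation of Lie brackets by fast oscillations [SL91]. Recursive constructions of paths with equal low signature levels also appear in [LX18]. What we add is control of the entire signature in Hilbert norm, including the time coordinate, at polynomial cost.

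## 2 Signatures and kernel methods

We fix notation for signatures in Section 2.1 and define the statistical models in Section 2.2.

### 2.1 Signatures and time series

Fix $d\ge1$ and $T>0$. Let $e_1,\dots,e_d$ be the spatial basis vectors and $e_0$ the time direction. For a tensor series $a=(a^{(j)})_{j\ge0}$ we use the two norms
$$\|a\|=\Big(\sum_j\|a^{(j)}\|^2\Big)^{1/2},\qquad |a|=\sum_j\|a^{(j)}\| .$$
Words form an orthonormal basis for the first one. Writing tensor products by juxtaposition, we have
$$\|a\|\le|a|,\qquad|ab|\le|a|\,|b|,\qquad\|ab\|\le\min\{|a|\,\|b\|,\ \|a\|\,|b|\}.\tag{2.1}$$
The dilation $\delta_r$ multiplies level $j$ by $r^j$.

As in [BK26], $\mathcal X$ is the space of time augmented geometric $\alpha$-Hölder rough paths on $[0,T]$, for some $\alpha\in(1/3,1]$. We use the homogeneous norm
$$|||x|||_\alpha=\max_{j=1,2}\ \sup_{s<t}\big(\|x^{(j)}_{s,t}\|/|t-s|^{j\alpha}\big)^{1/j}.$$
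All our examples are piecewise linear. For such a path $x$ in $\mathbb R^d$, we write $\mathrm{Sig}(x)$ for the signature of $(t,x_t)$, and $S(x)$ for the signature without time.

We use the following standard facts, see [FV10]. Concatenation of paths corresponds to multiplication of signatures, and a straight line with increment $v$ has signature $e^v$. The reversed path $\gamma^{-1}$ has signature $S(\gamma)^{-1}$, each level of which has the same norm as that of $S(\gamma)$. A path of length $L$ satisfies
$$\|S(\gamma)^{(j)}\|\le L^j/j!.\tag{2.2}$$
For every $x\in\mathcal X$, the part of $\mathrm{Sig}(x)$ that involves only the time letter is $e^{Te_0}$. Hence
$$k(x,x)\ge\kappa_0:=\|e^{Te_0}\|^2=\sum_{j\ge0}\frac{T^{2j}}{(j!)^2}=I_0(2T).$$

**Time series.** Let $\mathcal S_n$ be the set of continuous paths $x:[0,T]\to\mathbb R^d$ that start at zero, stay in the closed unit ball, and are linear on each interval $[(j-1)T/n,\,jT/n]$. We regard $\mathcal S_n$ as a subset of $\mathcal X$.

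### 2.2 Kernel ridge regression and minimax risk

The space $\mathcal H$ consists of the functions $\langle\theta,\mathrm{Sig}(\cdot)\rangle$ with $\|\theta\|<\infty$. The norm of such a function is the least norm of a representing $\theta$, see [BK26, Section 2.3]. We fix
$$\sigma,R>0,\qquad\kappa>\kappa_0,\qquad m>2,\qquad C_m\ge\kappa^m .$$
These parameters, as well as $d$ and $T$, stay fixed as $N\to\infty$.

**Assumption 1.** We have $f^\ast\in\mathcal H$, $\|f^\ast\|_{\mathcal H}\le R$, and $\mathrm{Var}(Y\mid X)\le\sigma^2$ almost surely.

For $\mathcal Z\subset\mathcal X$, we consider two classes of laws $\nu$ of $(X,Y)$ that satisfy Assumption 1 and have $X\in\mathcal Z$ almost surely.

- The *bounded class* $\mathcal P^{\rm b}(\mathcal Z)$ requires $k(X,X)\le\kappa$ almost surely.
- The *heavy tailed class* $\mathcal P^{\rm h}(\mathcal Z)$ requires $\mathbb E\,k(X,X)\le\kappa$ and $\mathbb E\,k(X,X)^m\le C_m$.

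Clearly $\mathcal P^{\rm b}(\mathcal Z)\subset\mathcal P^{\rm h}(\mathcal Z)$. The minimax risk of a class $\mathcal P$ is
$$\mathfrak M_N(\mathcal P)=\inf_{\tilde f}\ \sup_{\nu\in\mathcal P}\ \mathbb E\,\mathcal E_{\rm rel}[\tilde f],$$
where the infimum runs over all estimators based on $N$ samples.

**Remark 2.** All lower bounds below use independent $N(0,\sigma^2)$ noise. The examples in $\mathcal P^{\rm b}$ therefore satisfy the moment assumptions of both Sections 3.2 and 3.3 of [BK26], with constants independent of $N$. They also satisfy the standing assumption there that $\mathcal H$ is dense in $L^2(\nu_{\mathcal X})$. Indeed, they are carried by countable sets on which the signature coordinates span a unital algebra of bounded functions that separates points.

## 3 Theoretical limits for the finite-sample error

We now state the results for the standard signature kernel. The proofs are given in the appendix.

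### 3.1 The minimax risk under moment conditions

Set
$$c_\ast=\frac{\sigma R}2\sqrt{\kappa-\kappa_0},\qquad\lambda_N=\frac\sigma R\sqrt{\frac{\kappa-\kappa_0}N}.$$

**Theorem 3.** *Let $d\ge1$ and let $\mathcal P$ be $\mathcal P^{\rm b}(\mathcal X)$ or $\mathcal P^{\rm h}(\mathcal X)$. Then*
$$\lim_{N\to\infty}\sqrt N\,\mathfrak M_N(\mathcal P)=\lim_{N\to\infty}\sqrt N\,\sup_{\nu\in\mathcal P}\mathbb E\,\mathcal E_{\rm rel}[f_N^{\lambda_N}]=c_\ast .$$
*Moreover, for every $c<c_\ast$,*
$$\lim_{N\to\infty}\ \inf_{\tilde f}\ \sup_{\nu\in\mathcal P}\ \mathbb P\big(\mathcal E_{\rm rel}[\tilde f]\ge c/\sqrt N\big)=1.\tag{3.1}$$

**Remark 4.** By (3.1), no estimator improves uniformly on the order $N^{-1/2}$ of [BK26] at any fixed confidence level. Their constant can be improved. In the bounded class with Gaussian noise, their light tailed bound is a multiple of $(\sigma R\sqrt\kappa+\kappa R^2)/\sqrt N$ for large $N$. Theorem 3 shows that the second term is asymptotically unnecessary, and that heavy tails with $m>2$ cost nothing at leading order in expectation.

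### 3.2 Almost orthogonal signatures

The lower bound in Theorem 3 comes from configurations of the following kind.

**Definition 5.** Paths $x_1,\dots,x_D$ on $[0,T]$ form a *$(D,b,\varepsilon)$-family* if there are orthonormal tensor series $v_1,\dots,v_D$, all orthogonal to $e^{Te_0}$, such that
$$\big\|\mathrm{Sig}(x_i)-e^{Te_0}-\sqrt b\,v_i\big\|\le\varepsilon\qquad\text{for all }i\le D .$$

Every member of such a family satisfies $\|\mathrm{Sig}(x_i)\|\le\sqrt{\kappa_0+b}+\varepsilon$. Without restrictions on the paths, families can be built from very tall and very narrow spikes, see Section A.2. The next result shows that in two dimensions they can be built from short time series of small amplitude.

**Theorem 6.** *There is a universal constant $A$ with the following property. Let $d\ge2$ and $T,b,\varepsilon>0$. For all sufficiently large $D$ and all $n\ge(\log D)^A$, the set $\mathcal S_n$ contains a $(D,b,\varepsilon)$-family whose paths are bounded by $\varepsilon$.*

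A power of $\log D$ is unavoidable. By (2.2), the signatures of $\mathcal S_n$ lie within $o(1)$ of a subspace of dimension $e^{O(n)}$, so necessarily $A\ge1$.

### 3.3 Finite-sample error for bounded time series

We now let the number of observations per path depend on the number of samples.

**Theorem 7.** *Let $n=n_N$ be a sequence of positive integers. Write $\mathfrak M_N^{\rm b}=\mathfrak M_N(\mathcal P^{\rm b}(\mathcal S_n))$ and $\mathfrak M_N^{\rm h}=\mathfrak M_N(\mathcal P^{\rm h}(\mathcal S_n))$.*

*(i) If $d=1$, or if $n=o(\log N)$, then both risks equal $N^{-1+o(1)}$.*

*(ii) Let $d\ge2$. If $n/\log N\to\infty$, then $\mathfrak M_N^{\rm h}=N^{-1/2+o(1)}$. If $n/(\log N\log\log N)\to\infty$, then also $\mathfrak M_N^{\rm b}=N^{-1/2+o(1)}$.*

*(iii) If $d\ge2$ and $n\ge(\log N)^A$, then both risks equal $(c_\ast+o(1))N^{-1/2}$, and (3.1) holds for both classes.*

Thus a bound on the amplitude guarantees an almost parametric rate for univariate series. For bivariate series of polylogarithmic length, it does not even lower the worst-case constant.

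The hard input laws above depend on $N$. The next theorem describes what happens for a fixed input law. Let $\mathcal P(\nu_{\mathcal X})$ be the class of laws with marginal $\nu_{\mathcal X}$ that satisfy Assumption 1.

**Theorem 8.** *(i) If $\nu_{\mathcal X}$ satisfies the two moment conditions of the heavy tailed class, then $\mathfrak M_N(\mathcal P(\nu_{\mathcal X}))=o(N^{-1/2})$.*

*(ii) For $d\ge2$ there is a law $\nu_{\mathcal X}$ on $\bigcup_n\mathcal S_n$ such that $k(X,X)\le\kappa$ almost surely,*
$$\mathbb E\exp\big(\beta\,|||X|||_\alpha^2\big)<\infty\qquad\text{for all }\beta>0\text{ and }\alpha\in(1/3,1/2),$$
*and $\mathfrak M_N(\mathcal P(\nu_{\mathcal X}))=N^{-1/2+o(1)}$.*

Brownian motion satisfies the integrability condition in (ii) only for small $\beta$. Hence, for $d\ge2$, the exponent $1/2$ cannot be improved by assuming in addition that these rough path norms have tails as light as those of Brownian motion.

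**Remark 9.** These are worst-case results, and they do not assert that Brownian inputs are hard. We do not determine the exponent when $n$ is of order $\log N$. We also do not know whether the factor $\log\log N$ in Theorem 7(ii) is needed. The constant $A$ produced by our proof is large.

### 3.4 An operator concentration inequality

The upper bounds use the following form of Bernstein's inequality. For operators, $\|\cdot\|$ denotes the operator norm.

**Theorem 10** ([Tro15, Theorem 7.7.1]; see also [Min17])**.** *Let $Z_1,\dots,Z_N$ be independent, centered, self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. Suppose that $\|Z_i\|\le U$ and $\sum_i\mathbb EZ_i^2\preceq W$ for a trace class operator $W\ne0$. Then, for $t\ge\|W\|^{1/2}+U/3$,*
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|>t\Big)\le8\,\frac{\mathrm{Tr}\,W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Ut/3}\Big).$$

The cited result is one-sided and stated for matrices. To obtain the version above, apply it to the compressions of $\pm Z_i$ to finitely many vectors of an eigenbasis of $W$, and pass to the limit.

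## 4 Robust signature kernel ridge regression

Let $\psi:[1,\infty)\to[1,\infty)$ be strictly increasing, with $\psi(t)\le t^2$ and a finite limit at infinity. In this section, $\kappa>1$ denotes that limit. Following [CO22], the robust signature is
$$\widehat{\mathrm{Sig}}(x)=\delta_{r(x)}\mathrm{Sig}(x),$$
where $r(x)\in(0,1]$ is determined by $\|\widehat{\mathrm{Sig}}(x)\|^2=\psi(\|\mathrm{Sig}(x)\|)$. This includes the normalization used in the experiments of [BK26].

Let $\widehat{\mathcal P}(\mathcal Z)$ be the class of laws with $X\in\mathcal Z$ that satisfy Assumption 1 for the RKHS of the robust kernel. No moment condition is imposed.

**Theorem 11.** *All statements of Theorems 3 and 7 about the bounded class hold for the robust kernel, with $\mathcal P^{\rm b}$ replaced by $\widehat{\mathcal P}$ and with $\kappa_0$ replaced by $1$ in $c_\ast$ and $\lambda_N$. In particular,*
$$\mathfrak M_N\big(\widehat{\mathcal P}(\mathcal X)\big)=(1+o(1))\,\frac{\sigma R}2\sqrt{\frac{\kappa-1}N}.$$

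Hence the rate of [BK26, Section 4] is also optimal in the worst case over input laws.

## A Appendix: Proofs

Section A.1 contains the upper bounds. Section A.2 reduces the lower bounds to geometry and completes the proof of Theorem 3. Sections A.3 and A.4 contain the two constructions of time series. Section A.5 treats the robust kernel.

### A.1 Computing the upper bounds

Write $\phi=\mathrm{Sig}(X)$ and $\phi_i=\mathrm{Sig}(X_i)$, and define
$$\mathcal T=\mathbb E[\phi\phi^\ast],\qquad\mathcal T_N=\frac1N\sum_i\phi_i\phi_i^\ast,\qquad G=\mathcal T(\mathcal T+\lambda)^{-1}.$$
Here $\phi\phi^\ast$ is the operator $\theta\mapsto\langle\theta,\phi\rangle\phi$. We have $\mathrm{Tr}\,\mathcal T=\mathbb E\,k(X,X)$. Since $\langle\phi,e^{Te_0}\rangle=\kappa_0$, we also have $\|\mathcal T\|\ge\kappa_0\ge1$.

**Lemma 12.** *Let $a>0$ and $\varepsilon\in(0,1/2]$. Suppose that Assumption 1 holds, that $\mathrm{Tr}\,\mathcal T\le\kappa$, and that $\lambda\in[1/N,1]$ and $B>0$ satisfy*
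$$B\le\lambda N^{1-a},\qquad\mathbb E\big[\|\phi\|^2\mathbf 1_{\|\phi\|^2>B}\big]\le\varepsilon\lambda/2 .$$
*Put $F=\lambda R^2+\sigma^2\,\mathrm{Tr}\,G/N$. For $N\ge N_0(a,\varepsilon,\kappa)$,*
$$\mathbb E\,\mathcal E_{\rm rel}[f_N^\lambda]\le2F+\frac{\kappa(R^2+\sigma^2)}{N^2},\tag{A.1}$$
$$\mathbb E\,\mathcal E_{\rm rel}[f_N^\lambda]\le\frac{\lambda R^2}4+\frac{\sigma^2\,\mathrm{Tr}\,G^2}N+\big(10\varepsilon+2N\,\mathbb P(\|\phi\|^2>B)\big)F+\frac{\kappa(R^2+\sigma^2)}{N^2}.\tag{A.2}$$

*Proof.* Let $\theta$ represent $f^\ast$, with $\|\theta\|\le R$. The coefficient of $f_N^\lambda$ differs from $\theta$ by
$$(\mathcal T_N+\lambda)^{-1}\Big(-\lambda\theta+\frac1N\sum_i(Y_i-f^\ast(X_i))\phi_i\Big).$$
Given the inputs, the expected excess risk is therefore at most $\mathsf B+\mathsf V$, where
$$\mathsf B=\lambda^2R^2\|\mathcal T^{1/2}(\mathcal T_N+\lambda)^{-1}\|^2,\qquad\mathsf V=\frac{\sigma^2}N\mathrm{Tr}\big[\mathcal T\,\mathcal T_N(\mathcal T_N+\lambda)^{-2}\big].$$
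We always have $\mathsf B+\mathsf V\le\kappa R^2+\kappa\sigma^2/(\lambda N)\le\kappa(R^2+\sigma^2)$.

**Step 1.** Put $L=(\mathcal T+\lambda)^{-1/2}$ and
$$\zeta_i=L\phi_i\phi_i^\ast L\,\mathbf 1_{\|\phi_i\|^2\le B},\qquad Z_i=(\zeta_i-\mathbb E\zeta_i)/N .$$
Since $0\preceq\zeta_i\preceq B/\lambda$ and $\mathbb E\zeta_i\preceq G$, Theorem 10 applies with $U=B/(\lambda N)\le N^{-a}$ and $W=UG$. We have $1/2\le\|G\|\le1$ and $\mathrm{Tr}\,G\le\kappa N$. Thus the event $\Omega=\{\|\sum_iZ_i\|\le\varepsilon/2\}$ has probability at least $1-N^{-2}$ for large $N$.

**Step 2.** Let $\Delta=L(\mathcal T_N-\mathcal T)L$. By assumption, $0\preceq G-\mathbb E\zeta_i\preceq\varepsilon/2$. On $\Omega$ we therefore have
$$\Delta\succeq\frac1N\sum_i\zeta_i-G\succeq-\varepsilon ,$$
and so $\mathcal T_N+\lambda\succeq(\mathcal T+\lambda)/2$. This gives $\mathsf B\le2\lambda R^2$ and
$$\mathsf V\le\frac{\sigma^2}N\mathrm{Tr}\big[\mathcal T(\mathcal T_N+\lambda)^{-1}\big]\le\frac{2\sigma^2}N\mathrm{Tr}\,G .$$
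This proves (A.1).

**Step 3.** If $\Omega$ holds and $\|\phi_i\|^2\le B$ for all $i$, then $\|\Delta\|\le\varepsilon$. We have $(\mathcal T_N+\lambda)^{-1}=L(1+\Delta)^{-1}L$ and $\|(1+\Delta)^{-1}-1\|\le2\varepsilon$. Since $\|\mathcal T^{1/2}L^2\|\le1/(2\sqrt\lambda)$, it follows that
$$\mathsf B\le\lambda R^2(1/2+2\varepsilon)^2,$$
$$\mathsf V=\frac{\sigma^2}N\mathrm{Tr}\big[G(1+\Delta)^{-1}(G+\Delta)(1+\Delta)^{-1}\big]\le\frac{\sigma^2}N\big(\mathrm{Tr}\,G^2+10\varepsilon\,\mathrm{Tr}\,G\big).$$
The rest of $\Omega$ has probability at most $N\,\mathbb P(\|\phi\|^2>B)$, and there we use Step 2. This proves (A.2). ∎

*Proof of the upper bound in Theorem 3.* Take $\lambda=\lambda_N$ and $B=N^\beta$ with $1/m<\beta<1/2$. Uniformly over $\mathcal P^{\rm h}(\mathcal X)$,
$$N\,\mathbb P(\|\phi\|^2>B)\le C_mN^{1-m\beta}\to0,\qquad\mathbb E\big[\|\phi\|^2\mathbf 1_{\|\phi\|^2>B}\big]\le C_mN^{-\beta(m-1)}=o(\lambda).$$
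So Lemma 12 applies for every $\varepsilon$ and large $N$. Since $\mathrm{Tr}\,G\le\kappa/\lambda$, we have $F=O(N^{-1/2})$. If $\mu_1\ge\mu_2\ge\dots$ are the eigenvalues of $\mathcal T$, then $\mu_1\ge\kappa_0$ and
$$\mathrm{Tr}\,G^2\le1+\sum_{j\ge2}\frac{\mu_j}{4\lambda}\le1+\frac{\kappa-\kappa_0}{4\lambda}.$$
The first two terms of (A.2) thus sum to at most $c_\ast/\sqrt N+\sigma^2/N$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

This also gives the upper bounds in Theorem 7(ii), Theorem 7(iii) and Theorem 8(ii).

*Proof of Theorem 8(i).* Use (A.1) with the same $B$ and with $\lambda=c/\sqrt N$. For a fixed marginal, $\lambda\,\mathrm{Tr}\,G\to0$ by dominated convergence. Hence $\limsup_N\sqrt N\,\mathfrak M_N\le2cR^2$ for every $c>0$. ∎

*Proof of Theorem 7(i).* We first show that, for each fixed $r\ge1$,
$$\sup_{x\in\mathcal S_n}\|\delta_r\mathrm{Sig}(x)\|\le N^{o(1)}.\tag{A.3}$$
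By (2.2), the supremum is at most $e^{r(T+2n)}$, which suffices if $n=o(\log N)$. If $d=1$, then $H_t=\mathrm{Sig}(x|_{[0,t]})e^{-x_te_1}$ solves
$$\dot H_t=H_t\,e^{x_te_1}e_0e^{-x_te_1}.$$
Gronwall's inequality gives $|\delta_r\mathrm{Sig}(x)|\le\exp(r+rTe^{2r})$, whatever $n$ is.

Now fix $a\in(0,1/2)$ and take $\lambda=N^{-1+2a}$ and $B=N^a$. By (A.3), Lemma 12 applies for large $N$. Let $r=(d+1)^{1/(2a)}$ and $j=\lceil\log N/(2\log r)\rceil$, and let $P$ be the projection onto the levels below $j$. Since $G\preceq1$ and $G\preceq\mathcal T/\lambda$,
$$\mathrm{Tr}\,G\le\operatorname{rank}P+\lambda^{-1}\,\mathbb E\|(1-P)\phi\|^2\le(d+1)^j+\lambda^{-1}r^{-2j}N^{o(1)}=O(N^a).$$
By (A.1), the risk is $O(N^{-1+2a})$, and $a$ is arbitrarily small.

For the lower bound, let $X$ be the zero path. The problem is then to estimate a Gaussian mean in a fixed interval, which has minimax risk of order $1/N$. ∎

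### A.2 From signatures to lower bounds

In the next two lemmas, $\phi$ is any feature map with values in a Hilbert space. The response is $Y=\langle\theta,\phi(X)\rangle+\sigma\xi$, with $\xi$ standard normal and independent of $X$.

**Lemma 13.** *Let $V$ be a subspace of dimension $D$, with orthogonal projection $P_V$. Suppose that, for some $\mu,b>0$,*
$$\mathbb E\langle\theta,\phi(X)\rangle^2\ge\mu\|\theta\|^2\quad\text{for all }\theta\in V,\qquad\|P_V\phi(X)\|^2\le b\quad\text{almost surely}.$$
*Put $\rho=NbR^2/(\sigma^2D^2)$. For every $\varepsilon\in(0,1)$ and every estimator $\tilde f$, there is $\theta\in V$ with $\|\theta\|\le R$ such that*
$$\mathbb P\Big(\mathcal E_{\rm rel}[\tilde f]\ge(1-\varepsilon)^2\frac{\mu R^2}{1+\rho}\Big)\ge1-\frac{6(1+\rho)}{\varepsilon^2D}.$$

*Proof.* We may assume $\tilde f\in L^2(\nu_{\mathcal X})$. Projecting it onto the functions represented by $V$ gives $\tilde\theta\in V$ with $\mathcal E_{\rm rel}[\tilde f]\ge\mu\|\tilde\theta-\theta\|^2$.

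Give $\theta$ the prior $N(0,\tau^2\mathrm{Id}_V)$, where $\tau^2=(1-\varepsilon)R^2/D$. The posterior is Gaussian, with covariance $\Gamma$ given by
$$\Gamma^{-1}=\tau^{-2}+\sigma^{-2}\sum_iP_V\phi(X_i)\,(P_V\phi(X_i))^\ast .$$
Hence $\|\Gamma\|\le\tau^2$ and
$$\mathrm{Tr}\,\Gamma\ge\frac{D^2}{\mathrm{Tr}\,\Gamma^{-1}}\ge\frac{D\tau^2}{1+\rho}=:t .$$
Let $y$ be the posterior mean minus $\tilde\theta$. Given the data, $\|\theta-\tilde\theta\|^2$ has mean $\mathrm{Tr}\,\Gamma+\|y\|^2\ge t$. Its variance is $2\,\mathrm{Tr}\,\Gamma^2+4\langle y,\Gamma y\rangle$, which is at most $4\tau^2$ times the mean. Chebyshev's inequality, applied to the posterior and to the prior, gives
$$\mathbb P\big(\|\theta-\tilde\theta\|^2<(1-\varepsilon)t\big)\le\frac{4(1+\rho)}{\varepsilon^2D},\qquad\mathbb P(\|\theta\|>R)\le\frac2{\varepsilon^2D}.$$
The claim follows by conditioning on $\theta$. ∎

**Lemma 14.** *Let $b>0$, let $D=\lceil R\sqrt{Nb}/\sigma\rceil$, and let $\mathcal Z_N$ be sets of paths. Suppose that for every $\eta>0$ and all large $N$ there are $x_1,\dots,x_D\in\mathcal Z_N$, a vector $z$, and orthonormal $v_1,\dots,v_D$ with*
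$$\|\phi(x_i)-z-\sqrt b\,v_i\|\le\eta .$$
*Let $c<\frac12\sigma R\sqrt b$. Then there are input laws on $\mathcal Z_N$ under which every estimator has, for some $\|\theta\|\le R$, excess risk at least $c/\sqrt N$ with probability $1-o(1)$.*

*Proof.* Take $\eta<\min\{b,1\}$ and let $X$ be uniform on $x_1,\dots,x_D$. Put $y_i=\phi(x_i)-z-\sqrt b\,v_i$. The operator $\sum_iy_iy_i^\ast$ has trace at most $\eta^2D$, so at most $\eta D$ of its eigenvalues exceed $\eta$. Let $V$ consist of the vectors in the span of the $v_i$ that are orthogonal to $z$ and to the corresponding eigenvectors. Then $\dim V\ge(1-\eta)D-1$, and for $\theta\in V$,
$$\mathbb E\langle\theta,\phi(X)\rangle^2\ge\frac{(\sqrt b-\sqrt\eta)^2}D\|\theta\|^2,\qquad\|P_V\phi(X)\|\le\sqrt b+\eta .$$
Apply Lemma 13. As $N\to\infty$ and then $\eta\to0$, we have $\rho\to1$ and $\sqrt N\mu R^2\to\sigma R\sqrt b$. It remains to choose $\eta$ and $\varepsilon$ small. ∎

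*Proof of the lower bound in Theorem 3.* It suffices to construct $(D,b,\varepsilon)$-families for all $D,b,\varepsilon$. Indeed, if $b<\kappa-\kappa_0$ and $\varepsilon$ is small, their members satisfy $k(x,x)\le\kappa$. Lemma 14 then gives (3.1), and hence also the lower bound in expectation.

Put $s=\sqrt{b/\kappa_0}$. For large $a$, define $\tau>0$ by $I_0(2a)\,\|e^{\tau e_0}-1\|=s$, and let
$$u_a=e^{ae_1}(e^{\tau e_0}-1)e^{-ae_1}.$$
Each word of $u_a$ splits uniquely among the three factors, so $\|u_a\|=s$.

Consider a path that moves to $ae_1$, rests for time $\tau$, returns to zero, and rests until time $T$. As the duration of the two moves tends to zero, its signature converges in norm to
$$Z_a=(1+u_a)e^{(T-\tau)e_0}.$$

Now let $a\to\infty$. Since $\tau\le s/I_0(2a)$ decays faster than any power of $a$, every coefficient of $u_a$ tends to zero. Replacing the last factor of $u_a$ by $e^{-ae_1}-1$ changes $u_a$ by $s/\sqrt{I_0(2a)}$ in norm. After this change all words end in the letter $1$, so right multiplication by $e^{Te_0}$ multiplies the norm by exactly $\sqrt{\kappa_0}$.

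It follows that $Z_a-e^{Te_0}$ tends weakly to zero while its norm tends to $\sqrt b$. Choose $a_1<\dots<a_D$ large and rapidly increasing. The Gram–Schmidt procedure, applied to $e^{Te_0}$ and the vectors $Z_{a_i}-e^{Te_0}$, gives the required $v_i$. ∎

### A.3 Almost orthogonal signatures of short time series

We prove Theorem 6 in three stages. We first find exactly orthogonal signatures in high dimension, then simulate them in the plane, and finally add time.

An *axis path* is a concatenation of *steps*, which are straight lines with increments $se_i$, where $|s|\le1$ and $i\ge1$. A *segment* is a run of consecutive steps, possibly empty, and a *prefix* is an initial segment. An axis path has *size at most $M$* if it has at most $M$ steps and every segment $\gamma'$ satisfies $|S(\gamma')|\le M$.

The commutator of two paths is $[\gamma,\gamma']=\gamma\gamma'\gamma^{-1}\gamma'^{-1}$. With $g=S(\gamma)$ and $g'=S(\gamma')$,
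$$S([\gamma,\gamma'])-1=(gg'-g'g)\,g^{-1}g'^{-1}.\tag{A.4}$$
We write $g=1+\ell+\cdots$ if $\ell$ is homogeneous and the omitted terms have higher degree. If also $g'=1+\ell'+\cdots$, then (A.4) gives $S([\gamma,\gamma'])=1+[\ell,\ell']+\cdots$.

We use two classical facts about Lie polynomials in $e_1,e_2$, see [Reu93]. By Witt's formula, those that are homogeneous of degree $r$ form a space of dimension at least $(2^r-2^{r/2+1})/r$. By the Dynkin–Specht–Wever theorem, such a polynomial $\ell$, with word coefficients $\ell_w$, satisfies
$$\ell=\frac1r\sum_{w\in\{1,2\}^r}\ell_w\,[w],\qquad[w]:=\mathrm{ad}_{e_{w_1}}\cdots\mathrm{ad}_{e_{w_{r-1}}}e_{w_r}.\tag{A.5}$$

We also note that if $\ell_1,\ell_2,\dots$ are orthonormal and homogeneous of the same positive degree, then their products are orthonormal. The substitution $e_i\mapsto\ell_i$ is therefore an algebra homomorphism that is isometric for both norms.

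**Lemma 15.** *Let $M\ge1$. Suppose that all products $a_i a_{i+1}\cdots a_j$ have $|\cdot|$-norm at most $M$, and that $\eta:=\sum_i|a_i-a_i'|\le1/M$. Then, for all $i\le j$,*
$$|a_i'\cdots a_j'-a_i\cdots a_j|\le2M^2\eta .$$

*Proof.* Expand the first product in the differences $a_i'-a_i$. The terms with exactly $l\ge1$ differences have total norm at most $M^{l+1}\eta^l/l!$. These bounds sum to $M(e^{M\eta}-1)\le2M^2\eta$. ∎

**Lemma 16.** *Let $s>0$, and let $p=2^K$ with $K$ sufficiently large. There are $2^p$ axis paths in $\mathbb R^{2p}$, of size at most $p^{11}$, whose signatures are $1+u_\omega$ with the $u_\omega$ pairwise orthogonal and of norm $s$.*

*Proof.* **Step 1: The paths.** For $a\in[0,1]$, let $W_0$ be the step $ae_1$. Given $W_j$ in the first $2^j$ coordinates, let $W_j'$ be its copy in the next $2^j$ coordinates, and put $W_{j+1}=[W_j,W_j']$. Then $W_K$ has $p^2$ steps.

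By induction, setting any one of the letters $e_1,\dots,e_p$ to zero turns $S(W_K)$ into $1$. Hence every word that occurs in $S(W_K)-1$ contains all $p$ letters.

For $\omega\in\{0,1\}^p$, rename coordinate $i$ as $2i-\omega_i$. This gives $2^p$ paths with signatures $1+u_\omega$. The $u_\omega$ have equal norms. They are orthogonal because the words of different $u_\omega$ use different sets of letters.

**Step 2: The norm.** Put $g=S(W_j)$, $v=S(W_j')-1$ and $t_j=\|g-1\|=\|v\|$. Consider the words that consist of a nonempty word in the letters of $W_j'$, followed by a nonempty word in the letters of $W_j$. The part of $S(W_{j+1})$ on these words is $v(g^{-1}-1)$. Hence $t_{j+1}\ge t_j^2$.

For $a=1$ we have $t_0>1$, so $t_K\to\infty$. For $a=0$ we have $t_K=0$. For large $K$ we can therefore choose $a$ with $t_K=s$, by continuity. Then
$$t_j\le s^{2^{j-K}}\qquad\text{for }j\le K.\tag{A.6}$$

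**Step 3: The size.** Let $M_j$ be the largest Hilbert norm of the signature of a prefix of $W_j$ or $W_j^{-1}$. Note that $W_j$ followed by a prefix of $W_j^{-1}$ has the signature of a prefix of $W_j$. Depending on the quarter in which it ends, a prefix of $W_{j+1}$ therefore has signature
$$P,\qquad gP',\qquad P+gvQ,\qquad\text{or}\qquad gP'+(1-g)Q'+gv(g^{-1}-1)Q' .$$
Here $P,Q,P',Q'$ are signatures of prefixes of $W_j,W_j^{-1},W_j',W_j'^{-1}$, respectively.

In each product, adjacent factors use disjoint alphabets, and interior factors have no constant term. Words thus split uniquely among the factors, and Hilbert norms multiply. The path $W_{j+1}^{-1}=[W_j',W_j]$ is treated in the same way. We obtain
$$M_{j+1}\le(1+t_j)^3M_j .$$
Since $M_0\le2$, (A.6) gives $M_K\le2\cdot8^K\max\{1,s\}^3\le p^4$ for large $K$.

A prefix of $W_K$ has length at most $p^2$. By (2.2), level $l$ of its signature $P$ has norm at most $2^{-l}$ for $l\ge6p^2$. The Cauchy–Schwarz inequality on the lower levels gives $|P|\le\sqrt6\,p\,M_K+1\le4p^5$. Every segment has signature $P_1^{-1}P_2$ for two prefixes, so its norm is at most $16p^{10}\le p^{11}$. ∎

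The next lemma is a quantitative version of Chow's theorem for the whole signature. The important point is that the exponent $C$ does not depend on the degree.

**Lemma 17.** *There is a universal constant $C$ with the following property. Let $\ell$ be a Lie polynomial in $e_1,e_2$, homogeneous of degree $r\ge2$, with $\|\ell\|\le1$. For every $\eta\in(0,1)$ there is a planar axis path $\gamma$ of size at most $(2^r/\eta)^C$ with $|S(\gamma)-e^\ell|\le\eta$.*

*Proof.* **Step 1: Brackets as sums of conjugates.** For $w\in\{1,2\}^r$, define
$$F_w(z)=(e^{z\,\mathrm{ad}_{e_{w_1}}}-1)\cdots(e^{z\,\mathrm{ad}_{e_{w_{r-1}}}}-1)\,e_{w_r}=\sum_{l\ge0}z^lF_{w,l}.$$
Then $F_{w,r-1}=[w]$. Since $|\mathrm{ad}_{e_i}a|\le2|a|$, we have $|F_{w,l}|\le(2r)^l/l!$. For $z\in[0,1]$, expanding the product shows that $F_w(z)$ is a signed sum of $2^{r-1}$ terms $g\,e_{w_r}g^{-1}$. Each $g$ is the signature of an axis path with fewer than $r$ steps.

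Let $J\ge r$. Let $c_j$ be the coefficient of $z^{r-1}$ in the $j$-th Lagrange polynomial for the nodes $0,1/J,\dots,1$. Then $\sum_jc_j(j/J)^l=\mathbf 1_{l=r-1}$ for $l\le J$, and
$$\sum_{j=0}^J|c_j|\le\sum_{j=0}^J\frac{2^JJ^J}{j!\,(J-j)!}\le(4e)^J\le11^J .$$
Consequently,
$$\Big|\sum_jc_jF_w(j/J)-[w]\Big|\le11^J\sum_{l>J}\frac{(2r)^l}{l!}\le2^{-J}e^{44r}.$$

Insert this into (A.5), using $|\ell_w|\le1$. For a suitable $J=O(r+\log(1/\eta))$, we obtain
$$\Big|\ell-\sum_{j=1}^Ly_j\Big|\le\frac\eta{100},\qquad y_j=\beta_j\,S(\gamma_j)\,e_{i_j}S(\gamma_j)^{-1}.$$
Here each $\gamma_j$ has fewer than $r$ steps, $L\le4^r(J+1)$, and $\sum_j|\beta_j|\le4^r11^J$. In particular, $\sum_j|y_j|\le\Lambda:=e^{2r}4^r11^J$.

**Step 2: The path.** Put $q=\lceil100(\Lambda^2+1)/\eta\rceil$. The $j$-th *excursion* follows $\gamma_j$, takes the step $(\beta_j/q)e_{i_j}$, and then follows $\gamma_j^{-1}$. Its signature is exactly $e^{y_j/q}$. A *round* is the concatenation of the $L$ excursions, and $\gamma$ consists of $q$ rounds.

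The signature $H$ of a round satisfies $|H-1-\sum_jy_j/q|\le\Lambda^2/q^2$. Also $|e^{\ell/q}-1-\ell/q|\le1/q^2$. Hence $q\,|H-e^{\ell/q}|\le\eta/50$. Lemma 15 with $M=e$ gives $|H^j-e^{j\ell/q}|\le\eta$ for all $j\le q$.

The path has at most $2rLq$ steps. Any segment consists of at most two partial excursions, at most two partial rounds made of whole excursions, and a run of whole rounds. The signatures of these pieces have norms at most $e^{2r}$, $e$ and $e+1$, respectively. Both the number of steps and the segment norms are therefore bounded by a universal power of $2^r/\eta$. ∎

*Proof of Theorem 6.* We only use the first two spatial coordinates. Let $p=2^K$ be the least power of two with $2^p\ge D$, so that $p\le3\log D$. Take $D$ of the paths from Lemma 16 with $s=\sqrt{b/\kappa_0}$, and put $M=p^{11}$.

**Step 1: Passing to the plane.** For large $K$, there are $2p$ orthonormal Lie polynomials $\ell_1,\dots,\ell_{2p}$ in $e_1,e_2$ that are homogeneous of degree $r=2K$. Let $\iota$ be the isometric substitution $e_i\mapsto\ell_i$.

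Replace each step $te_i$ by the path that Lemma 17 provides for $t\ell_i$ and $\eta=M^{-4}$. By Lemma 15, the replacement of any segment $\gamma'$ has signature within $2/M$ of $\iota S(\gamma')$ in the norm $|\cdot|$. We obtain planar axis paths $\gamma_\omega$ with
$$|S(\gamma_\omega)-1-\iota u_\omega|\le2/M .$$
A segment of $\gamma_\omega$ consists of the replacement of a segment and at most two incomplete pieces. Hence $\gamma_\omega$ has size at most
$$(M+1)(p^2M^4)^{2C}\le M':=p^{C'},$$
with a universal constant $C'$.

**Step 2: Small amplitude and time.** Let $\pi_1,\pi_2$ be the unit steps $e_1,e_2$. The closed paths $[\pi_1,[\pi_1,\pi_2]]$ and $[\pi_2,[\pi_2,\pi_1]]$ have ten steps each. Their signatures are $1+\sqrt6\,\ell_i'+\cdots$ for $i=1,2$, where $\ell_1',\ell_2'$ are orthonormal of degree three. Let $\iota'$ be the isometric substitution $e_i\mapsto\ell_i'$.

Let $n\ge M'^{20}$ and $q=\lceil\sqrt n\rceil$. Replace each step $te_i$ of $\gamma_\omega$ by $q$ copies of the $i$-th closed path, scaled by the real cube root of $t/(\sqrt6\,q)$. Traverse each new step in time $T/n$. This uses at most $10qM'=o(n)$ grid intervals. Let the path rest at zero for the remaining time, and call it $x_\omega$. It is bounded by $O(n^{-1/6})$, so it belongs to $\mathcal S_n$ for large $p$.

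In the following estimates, errors are measured in $|\cdot|$ and constants depend only on $T$. The time augmented signature of one scaled copy is
$$e^{t\ell_i'/q}+O(q^{-4/3})+O(1/n).$$
By Lemma 15, the $q$ copies together give $e^{t\ell_i'}+O(n^{-1/6})$. By Lemma 15 again, the moving part of $x_\omega$ has time augmented signature
$$\iota'S(\gamma_\omega)+O(M'^3n^{-1/6})=\iota'S(\gamma_\omega)+O(n^{-1/60}).$$

The resting part contributes the factor $e^{(T-o(1))e_0}$. By (2.1), uniformly in $\omega$ and $n\ge M'^{20}$,
$$\big\|\mathrm{Sig}(x_\omega)-(1+\iota'\iota u_\omega)\,e^{Te_0}\big\|\to0\qquad\text{as }p\to\infty .$$
Right multiplication by $e^{Te_0}/\sqrt{\kappa_0}$ is an isometry on series without the time letter. The vectors $v_\omega=(\iota'\iota u_\omega)e^{Te_0}/\sqrt b$ are therefore orthonormal and orthogonal to $e^{Te_0}$. This proves the theorem with $A=20C'+1$. ∎

*Proof of Theorem 7(iii).* For large $N$, the integer $D$ in Lemma 14 is at most $N$, so $n\ge(\log D)^A$. Apply Theorem 6 and Lemma 14 with $b<\kappa-\kappa_0$ and $\mathcal Z_N=\{x\in\mathcal S_n:k(x,x)\le\kappa\}$. Then let $b\uparrow\kappa-\kappa_0$. ∎

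### A.4 Time series of nearly logarithmic length

To obtain only the exponent $1/2$, it is enough to find $D$ directions of second moment $D^{-1-o(1)}$. This can be done with much shorter paths.

**Lemma 18.** *Let $d\ge2$, let $Q\ge3$ be an integer, and let $\varepsilon\in(0,1]$. There is a constant $C_0=C_0(Q,\varepsilon,T)$ with the following property. Let $h=2^K$ with $K\ge0$, let $J\ge1$, and let $n\ge C_0h^2J$. Then there are a random path $X\in\mathcal S_n$, bounded by $\varepsilon$, and a subspace $V$ of a single tensor level, of dimension $D=Q^{hJ}$, such that*
$$\mathbb E\langle\theta,\mathrm{Sig}(X)\rangle^2\ge256^{-hJ}D^{-1}\|\theta\|^2\qquad\text{for all }\theta\in V,\tag{A.7}$$
$$k(X,X)\le\kappa_0\exp\big(2^{-h}J+C_0h^2J/n\big).\tag{A.8}$$
*Moreover, $|||X|||_\alpha\le C_Tn^\alpha$ for all $\alpha\in(1/3,1]$, where $C_T$ depends only on $T$.*

*Proof.* In Steps 1 to 3, implied constants may depend on $Q,\varepsilon,T$.

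**Step 1: Basic loops.** Choose $r\ge3$ and $4Q$ orthonormal Lie polynomials in $e_1,e_2$ that are homogeneous of degree $r$. Let $\ell$ be one of them. For each word $w$, form the nested commutator of the steps $e_{w_1},\dots,e_{w_{r-1}},(\ell_w/r)e_{w_r}$. By (A.4) and (A.5), the concatenation of these commutators is a closed path with signature $1+\ell+\cdots$.

Scale this path by $(16q)^{-1/r}$ and repeat it $q$ times. The resulting signature is $1+\ell/16+\cdots$. As $q\to\infty$, the amplitude tends to zero. By Lemma 15, the signature of every segment is within $o(1)$ of $e^{t\ell/16}$ for some $t\in[0,1]$. We fix $q$ so large that the path is bounded by $\varepsilon$ and all its segments satisfy $|S-1|\le1/8$. Let $\mathcal G_0$ be the set of these $4Q$ paths.

**Step 2: Commutators.** Let $\mathcal G_{j+1}$ contain one commutator for each unordered pair of distinct members of $\mathcal G_j$. We claim that, with $h=2^K$:

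1. $\mathcal G_K$ has at least $4Q^h$ members, each with $O(h^2)$ steps.
2. Each $\gamma\in\mathcal G_K$ has signature $1+\ell_\gamma+\cdots$. The $\ell_\gamma$ are pairwise orthogonal, have degree $rh$, and have norm at least $16^{-h}$.
3. Each $\gamma\in\mathcal G_K$ satisfies $|S(\gamma)-1|\le2^{-h-2}$.
4. Every segment of $\gamma^{\pm1}$, for $\gamma\in\mathcal G_K$, satisfies $|S|\le9$.

We argue by induction on $K$. Claim 1 follows from $\binom L2\ge L^2/4$ for $L\ge2$. For Claim 2, the brackets $[\ell_\gamma,\ell_{\gamma'}]$ of different unordered pairs are orthogonal and have norm $\sqrt2\,\|\ell_\gamma\|\|\ell_{\gamma'}\|$. For Claim 3, (A.4) turns a bound $t\le1/8$ into $2t^2(1+t)^2\le4t^2$.

For Claim 4, a prefix of a commutator consists of at most three whole paths and one prefix from the previous stage. Prefixes therefore satisfy
$$|S|\le\frac98\prod_{j\ge0}\big(1+2^{-2^j-2}\big)^3\le3,$$
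and segments satisfy $|S|\le9$.

**Step 3: The random path.** Keep exactly $Q^h$ members of $\mathcal G_K$. Choose $\gamma_1,\dots,\gamma_J$ uniformly among them and choose uniform signs $s_1,\dots,s_J$, all independently. Let $X$ traverse $\gamma_1^{s_1}\cdots\gamma_J^{s_J}$, spending time $T/n$ on each step, and then rest. If $C_0$ is large, the steps fit into $[0,T]$. The path is a concatenation of basic loops and their reversals, so it is bounded by $\varepsilon$.

Adding time changes the signature of a step by $O(1/n)$. By Lemma 15 and Claims 3 and 4, the time augmented signature of $\gamma_j^{s_j}$ has $|\cdot|$-norm at most $1+2^{-h-2}+O(h^2/n)$. The resting part has Hilbert norm at most $\sqrt{\kappa_0}$. Now (2.1) gives (A.8).

Let $V$ be the span of the $D$ possible products $\ell_{\gamma_1}\cdots\ell_{\gamma_J}$. These are orthogonal, have norm at least $16^{-hJ}$, have degree $rhJ$, and contain no time letter. Since $\frac12(S(\gamma)-S(\gamma)^{-1})=\ell_\gamma+\cdots$, every $\theta\in V$ satisfies
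$$\mathbb E\big[s_1\cdots s_J\,\langle\theta,\mathrm{Sig}(X)\rangle\,\big|\,\gamma_1,\dots,\gamma_J\big]=\Big\langle\theta,\prod_{j=1}^J\frac{S(\gamma_j)-S(\gamma_j)^{-1}}2\Big\rangle=\langle\theta,\ell_{\gamma_1}\cdots\ell_{\gamma_J}\rangle .$$
Square this identity, apply Jensen's inequality, and average over $\gamma_1,\dots,\gamma_J$. This gives (A.7).

**Step 4: The Hölder norm.** Since $r\ge3$, whole basic loops do not affect the first two levels of the spatial signature. Any time interval contains at most two incomplete loops, so these two levels are bounded by a universal constant. The entries of the first two levels that involve time are bounded in terms of $T$, because $X$ stays in the unit ball. This gives the Hölder bound on intervals longer than $T/n$. On shorter intervals it follows from (2.2), since the time augmented path has speed at most $1+n/T$. ∎

*Proof of Theorem 7(ii).* Fix $\eta\in(0,1)$ and choose $Q$ with $Q^\eta\ge256$. Given $h$, apply Lemma 18 with $\varepsilon=1$ and $J=\lceil\log N/(2h\log Q)\rceil$. Then
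$$\sqrt N\le D\le Q^h\sqrt N,\qquad256^{hJ}\le D^\eta .$$

For the bounded class, let $h$ be the power of two in $[2\log_2\log N,\,4\log_2\log N)$. Then $2^{-h}J\to0$ and $h^2J=O(\log N\log\log N)=o(n)$. By (A.8), $k(X,X)\le\kappa_0+o(1)\le\kappa$ for large $N$. Lemma 13 applies with $\mu=D^{-1-\eta}$, $b=\kappa$ and $\rho=O(1)$. It gives
$$\mathfrak M_N^{\rm b}\ge N^{-(1+\eta)/2-o(1)}.$$

For the heavy tailed class, take $h=1$, so that $J=O(\log N)=o(n)$. By (A.8), $k(X,X)\le b:=\kappa_0D^\eta$ for large $N$. Put $c=\min\{1,\kappa-\kappa_0\}$. Use the path $X$ with probability $cb^{-m}$ and the zero path otherwise. For this mixture, the kernel diagonal has mean at most $\kappa_0+c\le\kappa$ and $m$-th moment at most $\kappa_0^m+c\le\kappa^m$. Lemma 13 applies with $\mu=cb^{-m}D^{-1-\eta}$ and $\rho=O(D^\eta)=o(D)$. It gives
$$\mathfrak M_N^{\rm h}\ge N^{-(1+(m+2)\eta)/2-o(1)}.$$

In both cases, $\eta$ is arbitrarily small. ∎

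*Proof of Theorem 8(ii).* For large $j$, let $h_j$ be the power of two in $[2\log_2j,\,4\log_2j)$. Choose $Q_j\to\infty$ so slowly that $h_j\log Q_j=o(j)$ and $C_0(Q_j,1,T)=o(\log j)$. Apply Lemma 18 with
$$J_j=\lceil j/(h_j\log Q_j)\rceil,\qquad n_j=\lceil j\log^2j\rceil .$$
The exponent in (A.8) tends to zero. For $j\ge j_0$, we thus obtain random paths $X^{(j)}$ with kernel diagonal at most $\kappa$. The associated subspaces have dimension between $e^j$ and $e^{j+o(j)}$, and the constant in (A.7) is $e^{-j-o(j)}$.

Let $\nu_{\mathcal X}$ be the mixture of the laws of the $X^{(j)}$, $j\ge j_0$, with weights proportional to $e^{-j/\log j}$. For $\alpha<1/2$,
$$|||X^{(j)}|||_\alpha^2\le C_T^2n_j^{2\alpha}=o(j/\log j),$$
which proves the integrability claim.

Given $N$, use the subspace with index $j=\lceil\frac12\log N\rceil$. Lemma 13 applies to $\nu_{\mathcal X}$ with $\mu=N^{-1/2-o(1)}$, $b=\kappa$ and $\rho=O(1)$. This gives the lower bound. ∎

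### A.5 Robust signature kernels

*Proof of Theorem 11.* **Upper bounds.** Repeat Section A.1 with $\phi=\widehat{\mathrm{Sig}}(X)$. We have $\|\phi\|^2\le\kappa$. The constant term of $\phi$ is $1$, so $\|\mathcal T\|\ge1$, and this replaces the bound $\|\mathcal T\|\ge\kappa_0$. Estimate (A.3) persists because $r(x)\le1$. The lower bound of order $1/N$ is also unchanged.

**Rescaling.** Let $\Lambda\ge1$. Given a path $y$ on $[0,T/\Lambda]$ with time augmented signature $Z$, put $x_t=\Lambda y_{t/\Lambda}$. Then $\mathrm{Sig}(x)=\delta_\Lambda Z$, so
$$\widehat{\mathrm{Sig}}(x)=\delta_uZ\qquad\text{for some }u>0 .$$
If $y$ is a time series with $n$ equally spaced observations and is bounded by $1/\Lambda$, then $x\in\mathcal S_n$.

**The exact constant.** Let $y$ range over a $(D,\kappa-1,1/\Lambda)$-family for the horizon $T/\Lambda$. Such families are provided by Section A.2 for unrestricted paths, and by Theorem 6 for time series.

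As $\Lambda\to\infty$, uniformly over these families, $\|Z\|^2\to\kappa$ and
$$\|\delta_\Lambda Z\|^2\ge\Lambda^2(\|Z\|^2-1)\to\infty .$$
Hence $\|\delta_uZ\|^2=\psi(\|\delta_\Lambda Z\|)\to\kappa$ as well. We have $(u^j-1)^2\le|u^{2j}-1|$, and the sign of $u^{2j}-1$ is the same for all $j\ge1$. Therefore
$$\|\delta_uZ-Z\|^2\le\big|\,\|\delta_uZ\|^2-\|Z\|^2\,\big|\to0 .$$
For each $\eta>0$, a fixed large $\Lambda$ thus gives the hypothesis of Lemma 14, with $b=\kappa-1$ and $z=e^{Te_0/\Lambda}$. This proves the analogues of Theorem 3 and Theorem 7(iii).

**Nearly logarithmic length.** Fix $\Lambda$ so large that $I_0(2T/\Lambda)<\psi(\sqrt{I_0(2T)})$. Let $y$ be the random path of Lemma 18 for the horizon $T/\Lambda$ and $\varepsilon=1/\Lambda$. Choose $Q,h,J$ as for the bounded class in the proof of Theorem 7(ii). By (A.8), for large $N$,
$$\|Z\|^2\le\psi\big(\sqrt{I_0(2T)}\big)\le\psi(\|\mathrm{Sig}(x)\|)=\|\delta_uZ\|^2 .$$
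Hence $u\ge1$. Since $V$ lies in a single tensor level, $|\langle\theta,\delta_uZ\rangle|\ge|\langle\theta,Z\rangle|$ for all $\theta\in V$. So (A.7) holds for $\widehat{\mathrm{Sig}}(x)$, and Lemma 13 with $b=\kappa$ gives the same lower bound as before. ∎
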